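# Identifying the Degree of Optimism in Statistical Equilibrium: A Four-Action Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the statistical equilibrium of optimistic beliefs of Gui and Taşkesen, a player who knows only the marginal laws of her payoff shocks adopts their most favorable coupling. We ask whether choices reveal this optimism to an analyst who does not know the marginals. Let the player put weight $\alpha$ on the most favorable coupling and $1-\alpha$ on the least favorable one, and let her choice probabilities be observed at all payoff vectors. For Lipschitz marginal distribution functions, we prove that four actions identify $\alpha$. Three do not: the sparsemax optimist behaves exactly like a pure pessimist with other marginals. If the distribution functions are also differentiable, three actions suffice and two do not. Four actions also identify average optimism in a population with countably many unknown types whose Lipschitz constants have finite mean. Finally, for one player with at least four actions and a fixed Lipschitz bound, we determine when identification is stable. The only false degree of optimism that can fit arbitrarily well is zero, and zero does so exactly when behavior admits an additive random utility representation.

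## 1. Introduction

We study whether an attitude toward *dependence ambiguity* can be inferred from play. Gui and Taşkesen (2025) introduced the Statistical Equilibrium of Optimistic Beliefs (SE-OB). In its leading specification, a player knows the distribution of the shock to each action but not how the shocks move together. She selects the coupling that maximizes the expected best perturbed payoff and randomizes accordingly. They show that the model is falsifiable once the marginals are fixed. The first open direction they list is to allow intermediate attitudes and to study their identification.

The natural intermediate model is the criterion of Hurwicz (1951), which weights the best and worst couplings by $\alpha$ and $1-\alpha$. If the marginals are known, recovering $\alpha$ is a linear problem. However, the marginals summarize the player's private experience, and an analyst will usually not know them.

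Consider an analyst who sees a firm spread its orders over several suppliers. The firm may be optimistic and expect some supplier to do well in every state. It may instead be pessimistic and expect all suppliers to do well or badly together, while regarding them as differently exposed to the common shock. Both beliefs produce random choice that responds gradually to prices. In fact, pessimists can approximate every additive random utility model. It is therefore unclear whether choices separate the attitude from the marginals.

We show that the answer depends on the number $N$ of actions. The results below assume that choice probabilities are observed at almost every payoff vector.

(i) **Four actions identify optimism.** If $N\ge4$ and the marginal distribution functions are Lipschitz, then $\alpha$ is identified. When $\alpha>0$, so are the marginals, up to a common shift. The share of optimists in a population is identified as well, provided the optimists' Lipschitz constants have finite mean and the pessimists have countably many types (Theorem 4.2 and Corollary 4.3).

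(ii) **Three actions do not.** With $N=3$, a player with identical uniform marginals and any $\alpha>0$ is observationally equivalent to a pure pessimist with Lipschitz marginals. The two have the same equilibria in every game (Proposition 5.1).

(iii) **Differentiability saves exactly one action.** If the distribution functions are Lipschitz and differentiable, three actions suffice. With two actions, logit choice is generated by every $\alpha\in[0,1]$, even with smooth marginals (Theorem 4.2 and Proposition 5.2).

(iv) **Pure pessimism is the only source of instability.** For one player with $N\ge4$ and a fixed Lipschitz bound, the degrees of optimism that fit arbitrarily well form the set $\{0,\alpha\}$ if behavior has an additive random utility representation, and $\{\alpha\}$ otherwise (Theorem 6.1).

**Paper organization.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the identification theorem, and Section 5 gives the matching lower bounds. Section 6 treats stability and testing, and Section 7 concludes. The proofs are in the appendix.

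## 2. Literature Review

The optimistic response is the marginal distribution model of Natarajan, Song and Teo (2009). It contains logit (Mishra et al., 2014) and additive perturbed utility (Fudenberg, Iijima and Strzalecki, 2015). Ruan et al. (2022) characterize its choice probabilities and review work on recovering its regularizer from data. This literature takes full optimism as given. The least favorable coupling is the comonotone one, familiar from risk theory (Dhaene et al., 2002). Gui and Taşkesen (2025, Proposition 5.5) compute its value.

In the $\alpha$-maxmin model (Ghirardato, Maccheroni and Marinacci, 2004), preferences alone generally do not separate $\alpha$ from the set of priors; see Siniscalchi (2006) and Frick, Iijima and Le Yaouanq (2022). Our problem has the same two unknowns. Here the set of priors consists of all couplings of given marginals, and the data are choice probabilities. Allen and Rehbeck (2019) identify aggregate surplus in perturbed utility models. We ask whether that surplus splits uniquely into optimistic and pessimistic parts.

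The closest technical work asks whether a given response arises from a fixed law of shocks (Hofbauer and Sandholm, 2002; Armstrong and Vickers, 2015; Jain, Seth and Tomar, 2026). We borrow from it the device of reading a choice probability as a joint distribution function. Jain, Seth and Tomar show that sparsemax has such a representation with three actions but not with four. Their three-action law, whose geometry they trace to Armstrong and Vickers and to circular-city models, is the starting point of Proposition 5.1. Non-representability does not settle identification, because two different optimistic components could offset each other. Our main theorem rules this out under Assumption 4.1. We know of no earlier identification result for this Hurwicz model.

**Notation.** We write $[N]=\{1,\dots,N\}$, $\Delta_N$ for the probability simplex, $\mathbf 1$ for the all-ones vector, and $U$ for a uniform variable on $(0,1)$. A *profile* $F=(F_1,\dots,F_N)$ is a tuple of distribution functions. We set $S_i=1-F_i$ and $Q_i(t)=\inf\{x:F_i(x)\ge t\}$. The largest Lipschitz constant of the $F_i$ is $\operatorname{Lip}(F)$. Profiles carry the Borel structure of weak convergence. One-dimensional Hausdorff measure is $\mathcal H^1$.

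## 3. Problem Setup

Fix a player with $N\ge2$ actions, and let $u\in\mathbb R^N$ be her expected payoffs against the opponents' strategies. A law $\mu$ of shocks $\xi\in\mathbb R^N$ induces the *random utility response*
$$q_i^\mu(u)=\mu\big(u_i+\xi_i>u_j+\xi_j\ \text{ for all } j\ne i\big).$$
Each difference $\xi_i-\xi_j$ has at most countably many atoms, so ties have probability zero for almost every $u$. We identify responses that agree almost everywhere.

### 3.1 Optimistic and pessimistic responses

Let $\overline V(u)$ and $\underline V(u)$ be the supremum and infimum of $\mathbb E\max_i(u_i+\xi_i)$ over all couplings of $F$. For continuous marginals with finite means,
$$\overline V(u)=\max_{p\in\Delta_N}\Big\{u^\top p+\sum_i\int_{1-p_i}^1Q_i(t)\,dt\Big\},\qquad \underline V(u)=\mathbb E\max_i\big(u_i+Q_i(U)\big)$$
(Natarajan, Song and Teo, 2009, Theorem 1; Gui and Taşkesen, 2025, Proposition 5.5). The first program is strictly concave. Its maximizer, which equals $\nabla\overline V(u)$, is the *optimistic response*
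$$p_i^+(u;F)=S_i(\lambda-u_i),\qquad\text{where}\quad\sum_jS_j(\lambda-u_j)=1. \tag{1}$$
We call any solution $\lambda$ a *threshold*. The gradient of $\underline V$ is, almost everywhere, the *pessimistic response*
$$p^-(u;F)=q^\mu(u),\qquad\text{where $\mu$ is the law of }(Q_1(U),\dots,Q_N(U)). \tag{2}$$
Formula (1) makes sense for every continuous profile, and (2) for every profile. We take them as definitions, so no moment conditions are needed.

### 3.2 Intermediate attitudes

**Definition 3.1 (Hurwicz player).** A Hurwicz player is a pair $(\alpha,F)$ with $\alpha\in[0,1]$ and $F$ continuous. Her response is
$$R_{\alpha,F}=\alpha\,p^+(\cdot\,;F)+(1-\alpha)\,p^-(\cdot\,;F).$$

**Definition 3.2 (Population).** A population is a triple $(\alpha,\pi^+,\pi^-)$, where $\alpha\in[0,1]$, $\pi^+$ is a law on continuous profiles, and $\pi^-$ is a law on profiles. Its response is
$$R=\alpha\int p^+(\cdot\,;F)\,\pi^+(dF)+(1-\alpha)\int p^-(\cdot\,;F)\,\pi^-(dF).$$
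Two players or populations are *observationally equivalent* if their responses agree almost everywhere on $\mathbb R^N$.

A Hurwicz player is the case $\pi^+=\pi^-=\delta_F$. Any distribution of Hurwicz players is a population in which $\alpha$ is the mean degree of optimism.

**Remark 3.3 (Equilibrium).** For marginals with finite means, define equilibrium by requiring each player's strategy to lie in the subdifferential of her convex value $\alpha\overline V+(1-\alpha)\underline V$ at her payoff vector. Kakutani's theorem gives existence, and $\alpha=1$ gives SE-OB. Equivalent players have values that differ by a constant, so they have the same equilibria in every game. Conversely, the response is revealed by the games in which the player's payoff does not depend on her opponents.

## 4. Identification of the Degree of Optimism

**Assumption 4.1.** The population satisfies $\int\operatorname{Lip}(F)\,\pi^+(dF)<\infty$, and $\pi^-$ is concentrated on countably many profiles.

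The optimists may form a continuum of types, and the pessimists' marginals may be arbitrarily irregular. Every finite mixture of Hurwicz players with bounded marginal densities qualifies. This includes the exponential and uniform models of Gui and Taşkesen, and their Pareto model with $1<q\le2$.

**Theorem 4.2 (Identification).** *Let $(\alpha,\pi^+,\pi^-)$ and $(\tilde\alpha,\tilde\pi^+,\tilde\pi^-)$ be observationally equivalent populations that satisfy Assumption 4.1. Then $\alpha=\tilde\alpha$ in each of the following cases:*

*(a) $N\ge4$;*

*(b) $N=3$ and, for $(\pi^++\tilde\pi^+)$-almost every $F$, each $F_i$ is differentiable at every point where it is positive.*

**Corollary 4.3.** *Let $(\alpha,F)$ and $(\tilde\alpha,\tilde F)$ be observationally equivalent Hurwicz players with Lipschitz profiles and $N\ge4$. Then $\alpha=\tilde\alpha$. If $\alpha>0$, there is a constant $c$ with $\tilde F_i=F_i(\cdot-c)$ for all $i$.*

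The proof is geometric. A pessimist's shocks are driven by one random variable, so her shock differences lie on a curve. If two equivalent populations had different values of $\alpha$, their optimists would have to account for a nonzero signed measure carried by curves.

Near a typical point of such a curve, an optimistic response is, to first order, an affine map plus a function of one linear form. With three actions, payoff differences form a plane. A kink along a line in that plane can imitate mass on a curve. With four actions, the kink extends along a plane in three-dimensional space, and an average over scales distinguishes it from mass on a curve. This average is linear in the response, which is why the theorem covers mixtures.

**Remark 4.4 (Bounded payoffs).** Gui and Taşkesen normalize payoffs to $[0,1]$. Equivalence on $[0,1]^N$ is enough for Theorem 4.2 if, for some $w<1$, each profile has all its marginals supported in one interval of length $w$. Indeed, responses are invariant under adding a multiple of $\mathbf 1$, and they do not depend on the exact payoff of an action that is more than $w$ below the best.

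## 5. Lower Bounds on the Number of Actions

Both thresholds in Theorem 4.2 are optimal, already for a single player. Identical uniform marginals of width one give the optimistic response $\operatorname{sparsemax}(u)$, the Euclidean projection of $u$ onto $\Delta_N$.

**Proposition 5.1 (Three actions).** *Let $N=3$ and let each $F_i$ be uniform on $[-\frac12,\frac12]$. For every $\alpha\in(0,1]$ there is a Lipschitz profile $\tilde F$ with bounded supports such that $(\alpha,F)$ and $(0,\tilde F)$ are observationally equivalent. For $\alpha=1$, each $\tilde F_i$ is strictly increasing wherever its value lies in $(0,1)$.*

Mixing the two players obtained for $\alpha=1$ shows that three-action sparsemax is consistent with every share of optimists in $[0,1]$.

**Proposition 5.2 (Two actions).** *Let $N=2$. For every $\alpha\in[0,1]$ there is a smooth, strictly increasing Lipschitz profile $F$ with finite means such that $R_{\alpha,F}(u)=(e^{u_1},e^{u_2})/(e^{u_1}+e^{u_2})$.*

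Some restriction on the pessimists' heterogeneity is needed however many actions there are.

**Example 5.3 (A continuum of pessimists).** Let $F_i$ be uniform on $[c_i,c_i+1]$. The pessimist with this profile maximizes $u_i+c_i$. If the $c_i$ are drawn independently from the standard Gumbel law, the population has $\alpha=0$ and the logit response. By (1), a single optimist with standard exponential marginals has the same response. Thus the countability requirement in Assumption 4.1 cannot simply be removed for any $N$.

## 6. Empirical Content of the Degree of Optimism

Suppose that payoff vectors are drawn from a strictly positive density $\rho$ on $\mathbb R^N$, and that one choice is observed at each draw. The total variation distance between the laws of one observation under two responses is
$$D(R,R')=\frac12\int\|R(u)-R'(u)\|_1\,\rho(u)\,du.$$
Fix $L>0$ and a Hurwicz player $(\alpha,F)$ with $\operatorname{Lip}(F)\le L$. Let $I(\alpha,F)$ be the set of $\beta$ for which there are players $(\beta_k,F^k)$ with
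$$\operatorname{Lip}(F^k)\le L,\qquad\beta_k\to\beta,\qquad D(R_{\beta_k,F^k},R_{\alpha,F})\to0.$$

**Theorem 6.1 (Stability).** *Let $N\ge4$. If $R_{\alpha,F}$ is a random utility response, then $I(\alpha,F)=\{0,\alpha\}$. Otherwise $I(\alpha,F)=\{\alpha\}$.*

The distance between samples of $K$ independent observations is at most $KD$. In the first case, therefore, no test of pure pessimism has power at $(\alpha,F)$ above its size, whatever the sample size. This is the argument of Bahadur and Savage (1956), and it applies to the logit optimist.

In the second case, for every $\varepsilon>0$ the data are at positive distance from the set of all $L$-Lipschitz Hurwicz models with $|\beta-\alpha|\ge\varepsilon$. This applies to the sparsemax optimist, since sparsemax is not a random utility response for $N\ge4$ (Jain, Seth and Tomar, 2026, Theorem 2.1 and Lemma 3.1).

## 7. Concluding Remarks and Limitations

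For Lipschitz marginals, the optimism that defines SE-OB can be recovered from choice probabilities once four actions are available, even though the marginals are unknown. With three actions, one of the model's leading examples is also an exact model of pessimism.

**Limitations and directions.** We do not know whether Lipschitz continuity can be weakened to continuity. In particular, the Pareto model with $q>2$ is not covered. The results require variation in payoffs over all of $\mathbb R^N$, except as in Remark 4.4. Theorem 6.1 gives no rate of estimation.

## References

Allen, R. and Rehbeck, J. (2019). Identification with additively separable heterogeneity. *Econometrica* 87.

Armstrong, M. and Vickers, J. (2015). Which demand systems can be generated by discrete choice? *Journal of Economic Theory* 158.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27.

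Dhaene, J., Denuit, M., Goovaerts, M., Kaas, R. and Vyncke, D. (2002). The concept of comonotonicity in actuarial science and finance: theory. *Insurance: Mathematics and Economics* 31.

Federer, H. (1969). *Geometric Measure Theory*. Springer.

Frick, M., Iijima, R. and Le Yaouanq, Y. (2022). Objective rationality foundations for (dynamic) α-MEU. *Journal of Economic Theory* 200.

Fudenberg, D., Iijima, R. and Strzalecki, T. (2015). Stochastic choice and revealed perturbed utility. *Econometrica* 83.

Ghirardato, P., Maccheroni, F. and Marinacci, M. (2004). Differentiating ambiguity and ambiguity attitude. *Journal of Economic Theory* 118.

Gui, Y. and Taşkesen, B. (2025). Statistical equilibrium of optimistic beliefs. arXiv:2502.09569.

Hofbauer, J. and Sandholm, W. H. (2002). On the global convergence of stochastic fictitious play. *Econometrica* 70.

Hurwicz, L. (1951). The generalized Bayes minimax principle. Cowles Commission Discussion Paper.

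Jain, S., Seth, A. and Tomar, Y. (2026). When can entmax be sampled by additive score noise? arXiv:2612.17151.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

Mishra, V. K., Natarajan, K., Padmanabhan, D., Teo, C.-P. and Li, X. (2014). On theoretical and empirical aspects of marginal distribution choice models. *Management Science* 60.

Natarajan, K., Song, M. and Teo, C.-P. (2009). Persistency model and its applications in choice modeling. *Management Science* 55.

Ruan, Y., Li, X., Murthy, K. and Natarajan, K. (2022). A nonparametric approach with marginals for modeling consumer choice. arXiv:2208.06115.

Siniscalchi, M. (2006). A behavioral characterization of plausible priors. *Journal of Economic Theory* 128.

# Appendix

## A. Proofs of the results in Section 4

We use four standard facts (Federer, 1969, §§2.8–2.10 and 3.2; Mattila, 1995, Chapters 2, 6 and 15).

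- **(F1)** Let $\sigma$ be a Radon measure and $\nu$ a finite signed measure on $\mathbb R^n$. For closed balls of any norm and $\sigma$-almost every $y$, the ratio $\nu(B(y,r))/\sigma(B(y,r))$ converges as $r\downarrow0$ to the density of the $\sigma$-absolutely continuous part of $\nu$.
- **(F2)** If $\sigma$ is a finite measure and $\limsup_{r\downarrow0}\sigma(B(y,r))/r<\infty$ for $\sigma$-almost every $y$, then $\sigma\ll\mathcal H^1$.
- **(F3)** A countable union of Lipschitz images of subsets of $\mathbb R$ is covered, up to an $\mathcal H^1$-null set, by countably many compact embedded $C^1$ arcs.
- **(F4)** If $g$ is a real Lipschitz function on an interval and $E\subset\mathbb R$ is Lebesgue null, then $g'=0$ almost everywhere on $g^{-1}(E)$.

### A.1 Local structure of optimistic responses

**Lemma A.1.** *Let $F$ be continuous.*

*(a) The vector $p^+(u;F)$ does not depend on the choice of threshold, and is unchanged when a multiple of $\mathbf 1$ is added to $u$.*

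*(b) The coordinate $p_i^+$ is nonincreasing in $u_j$ for $j\ne i$. If $F$ is Lipschitz, then $\|p^+(u;F)-p^+(v;F)\|_1\le2\operatorname{Lip}(F)\|u-v\|_1$.*

*(c) If at least two payoffs stay fixed and the others tend to $-\infty$, the response converges to that of the remaining actions. If continuous profiles $F^k$ converge uniformly to $F$, then $p^+(u;F^k)\to p^+(u;F)$.*

*Proof.* Thresholds exist by the intermediate value theorem. Each summand in (1) is nonincreasing in $\lambda$, so two thresholds give the same summands. Shifting $u$ and $\lambda$ together completes (a).

If $u_j$ rises by $h>0$, the sum in (1) is at least one at $\lambda$ and at most one at $\lambda+h$. Hence there is a new threshold in $[\lambda,\lambda+h]$. The other probabilities weakly fall, and $p_j^+$ rises by at most $\operatorname{Lip}(F)h$. This gives (b).

In (c) the thresholds stay bounded, and each of their limit points is a threshold of the limiting problem. ∎

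The next lemma concerns points on a prescribed curve. A curve is a null set, so almost-everywhere differentiability of $p^+$ gives no information there.

**Lemma A.2.** *Let $F$ be Lipschitz and let $s\mapsto u(s)$ be a $C^1$ curve in $\mathbb R^N$. For almost every $s$ at which $u'(s)$ has pairwise distinct coordinates, there are a matrix $A$, a vector $\omega$ and a Lipschitz map $g:\mathbb R\to\mathbb R^N$ with $g(0)=0$ such that*
$$p^+(u(s)+v;F)=p^+(u(s);F)+Av+g(\omega^\top v)+o(\|v\|). \tag{3}$$
*If each $F_i$ is differentiable wherever it is positive, one can take $g=0$.*

*Proof.* Let $E_i$ consist of $0$, $1$ and those $t\in(0,1)$ for which $Q_i$ has no finite derivative at $1-t$. This set is null because $Q_i$ is monotone. By Lemma A.1 and (F4), for almost every $s$ the map $s\mapsto p^+(u(s);F)$ has a derivative $\dot p$ and, for each $i$,
$$\dot p_i\ne0\ \Longrightarrow\ p_i^+(u(s);F)\notin E_i.$$
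Fix such an $s$ at which $d=u'(s)$ has distinct coordinates. Write $u=u(s)$ and $p(v)=p^+(u+v;F)$. Since $p$ is Lipschitz,
$$p(td)=p(0)+t\dot p+o(t). \tag{4}$$

*Case 1: $\dot p=0$.* The maps $v\mapsto(p(rv)-p(0))/r$ are uniformly Lipschitz. Let $P$ be any locally uniform limit along a sequence $r\downarrow0$. Then $\sum_iP_i=0$, and $P_i$ is nonincreasing in $v_j$ for $j\ne i$. By (4) and Lemma A.1(a), $P$ vanishes on the span of $\mathbf 1$ and $d$.

Suppose that $P(v)=P(v')=0$. For each $i$, the coordinatewise maximum $v\vee v'$ dominates both vectors and agrees with one of them in coordinate $i$. Hence $P_i(v\vee v')\le0$. These numbers sum to zero, so $P(v\vee v')=0$. In the same way $P(v\wedge v')=0$.

We now use the lattice step of the Stone–Weierstrass theorem. Given any $v$ and any $i,j$, some $v^{ij}$ in the span of $\mathbf 1$ and $d$ agrees with $v$ in coordinates $i$ and $j$, because the coordinates of $d$ are distinct. Then $v=\bigvee_i\bigwedge_jv^{ij}$, so $P(v)=0$. Every limit $P$ therefore vanishes. By the Arzelà–Ascoli theorem, (3) holds with $A=0$ and $g=0$.

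*Case 2: $\dot p_i\ne0$ for some $i$.* Then $Q_i$ is differentiable at $\tau=1-p_i(0)\in(0,1)$. Let $\lambda(v)$ be any threshold at $u+v$. The number $\lambda(v)-u_i-v_i$ lies between $Q_i(1-p_i(v))$ and the right limit of $Q_i$ at that point. Consequently
$$\lambda(v)-\lambda(0)=v_i-Q_i'(\tau)\big(p_i(v)-p_i(0)\big)+o(\|v\|).$$
Thus $\lambda(v)-\lambda(0)=O(\|v\|)$, and $\lambda(td)=\lambda(0)+\ell t+o(t)$ for some $\ell\in\mathbb R$.

Put $x_k=\lambda(0)-u_k$. Since $S_k$ is Lipschitz, (1) and (4) give
$$S_k\big(x_k+(\ell-d_k)t\big)=S_k(x_k)+t\dot p_k+o(t).$$
If $d_k\ne\ell$, it follows that $F_k$ is differentiable at $x_k$, with derivative $f_k=\dot p_k/(d_k-\ell)\ge0$. If $d_k=\ell$, it follows that $\dot p_k=0$. In particular $d_i\ne\ell$ and $f_i>0$.

At most one index satisfies $d_k=\ell$. Call it $m$, and if there is none, choose any $m\ne i$. Set
$$z=v_m-\lambda(v)+\lambda(0),\qquad h(t)=S_m(x_m-t)-S_m(x_m),\qquad f=\sum_{k\ne m}f_k>0.$$
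Then $p_m(v)-p_m(0)=h(z)$, and
$$p_k(v)-p_k(0)=f_k(v_k-v_m+z)+o(\|v\|)\qquad(k\ne m). \tag{5}$$
The changes in the probabilities sum to zero, so
$$h(z)+fz=\omega^\top v+o(\|v\|),\qquad\text{where }\ \omega^\top v=\sum_{k\ne m}f_k(v_m-v_k).$$
Since $h$ is continuous and nondecreasing, $t\mapsto h(t)+ft$ has a $(1/f)$-Lipschitz inverse $\zeta$ with $\zeta(0)=0$. Hence $z=\zeta(\omega^\top v)+o(\|v\|)$. Substitution in (5) proves (3) for the coordinates $k\ne m$. Coordinate $m$ follows because the probabilities sum to one.

Finally, $F_m(x_m)=1-p_m(0)\ge p_i(0)>0$. Under the additional hypothesis, $h$ and $\zeta$ are therefore differentiable at zero, and the term in $g$ can be absorbed into the other terms. ∎

### A.2 A functional that detects mass on curves

Let $n\in\{2,3\}$ and let $Z$ be standard Gaussian in $\mathbb R^n$, with density $\varphi$. For a Lipschitz function $C$ on $\mathbb R^n$, define
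$$J_rC(y)=\frac1r\,\mathbb E\big[Z_1\cdots Z_n\,C(y+rZ)\big],\qquad M_\varepsilon C(y)=\frac1{\log(1/\varepsilon)}\int_\varepsilon^1J_rC(y)\,\frac{dr}r.$$
Both operators are linear and annihilate affine functions. Subtracting $C(y)$ shows that both are bounded by a universal constant times the Lipschitz constant of $C$.

Suppose that $C(y)=\nu(\{z:z\le y\})$ for a finite signed measure $\nu$. Since $\mathbb E[Z_j1_{\{Z_j\ge a\}}]$ is the univariate Gaussian density at $a$, Fubini's theorem gives
$$J_rC(y)=\frac1r\int\varphi\Big(\frac{z-y}r\Big)\,\nu(dz). \tag{6}$$

**Lemma A.3.** *Let $C:\mathbb R^n\to\mathbb R$ and $g:\mathbb R\to\mathbb R$ be Lipschitz, with $g(0)=0$, and suppose that*
$$C(y+v)=C(y)+a^\top v+g(\omega^\top v)+o(\|v\|).$$
*If $n=3$, or if $n=2$ and $g=0$, then $M_\varepsilon C(y)\to0$ as $\varepsilon\downarrow0$.*

*Proof.* The remainder is globally $O(\|v\|)$. By dominated convergence its contribution to $J_r$ tends to zero with $r$, and so does its contribution to $M_\varepsilon$. It remains to treat $G(v)=g(\omega^\top v)$ for $n=3$. We may assume $\|\omega\|=1$.

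Let $W$ be a standard Gaussian variable, and suppose first that $g$ has bounded derivatives of orders one to three. Gaussian integration by parts gives
$$J_rG(0)=\omega_1\omega_2\omega_3\,r^2\,\mathbb E\,g'''(rW)=\omega_1\omega_2\omega_3\;r\frac d{dr}\mathbb E\,g'(rW).$$
Integrating,
$$\Big|\int_\varepsilon^1J_rG(0)\,\frac{dr}r\Big|\le\big|\mathbb E\,g'(W)-\mathbb E\,g'(\varepsilon W)\big|\le2\operatorname{Lip}(g).$$
The bound $2\operatorname{Lip}(g)$ extends to every Lipschitz $g$ by mollification. Dividing by $\log(1/\varepsilon)$ proves the claim. ∎

### A.3 Proof of Theorem 4.2

If $N>4$, use Fubini's theorem to send $u_5,\dots,u_N$ to $-\infty$ along a sequence on which the responses agree for almost every $(u_1,\dots,u_4)$. By Lemma A.1(c), formula (2) and dominated convergence, the populations restricted to the first four actions are equivalent. We may thus assume that $N\in\{3,4\}$. Put $n=N-1$.

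*Step 1: a signed measure carried by curves.* Let $\eta$ be the law of $(Q_j(U)-Q_N(U))_{j\le n}$, where $F\sim\pi^-$ is independent of $U$. Define $\tilde\eta$ likewise and set
$$\nu=(1-\tilde\alpha)\tilde\eta-(1-\alpha)\eta.$$
The total mass of $\nu$ is $\alpha-\tilde\alpha$, so it suffices to prove that $\nu=0$.

For each profile, the set $\{(Q_1(t),\dots,Q_N(t)):0<t<1\}$ is totally ordered coordinatewise. The $\ell^1$ distance between two of its points is therefore the absolute difference of their coordinate sums. So it is a Lipschitz image of a subset of $\mathbb R$. By Assumption 4.1, $\nu$ is carried by countably many such images.

*Step 2: bounds on boxes.* The map
$$P=\alpha\int p^+(\cdot\,;F)\,\pi^+(dF)-\tilde\alpha\int p^+(\cdot\,;F)\,\tilde\pi^+(dF)$$
is Lipschitz by Lemma A.1 and Assumption 4.1. With the convention $z_N=0$, observational equivalence says that
$$P_i(u)=\nu\big(\{z:\ z_j-z_i\le u_i-u_j\text{ for all }j\ne i\}\big) \tag{7}$$
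for almost every $u$. Right continuity of distribution functions extends (7) to every $u$.

Thus, for each $i$, the measure $\nu$ has a Lipschitz distribution function in the coordinates $(z_j-z_i)_{j\ne i}$. The mass of a half-open box is an alternating sum of this function over the corners. Pairing the corners along a shortest side gives
$$|\nu(B)|\le K\cdot(\text{shortest side of }B) \tag{8}$$
for a constant $K$. By taking limits, (8) holds for closed boxes too, in each of these $N$ coordinate systems.

By (F1), $|\nu(B)|/|\nu|(B)\to1$ as the cube $B$ shrinks to its center, for $|\nu|$-almost every center. Hence (8) and (F2) give $|\nu|\ll\mathcal H^1$.

*Step 3: tangent lines.* Suppose that $\nu\ne0$. By (F3), there is a compact embedded $C^1$ arc $\Gamma$ with $|\nu|(\Gamma)>0$. Let $\gamma$ parametrize it by arc length. The restriction of $\nu$ to $\Gamma$ has a density $\theta(s)$ with respect to arc length.

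Let $\Sigma$ be the set of interior parameters $s$ such that $s$ is a Lebesgue point of $\theta$, $\theta(s)\ne0$, and
$$|\nu|\big(B(\gamma(s),r)\setminus\Gamma\big)=o(r).$$
The last condition holds for almost every $s$ by (F1), applied with $\sigma$ equal to arc length on $\Gamma$. So $\Sigma$ has positive measure.

Fix $s\in\Sigma$, put $e=\gamma'(s)$, and define $\nu_r(B)=\nu(\gamma(s)+rB)/r$. As $r\downarrow0$, the measures $\nu_r$ and $|\nu_r|$ converge vaguely to $\theta(s)$ and $|\theta(s)|$ times length on the line $\mathbb Re$. Moreover $|\nu_r|(B(0,t))\le K_st$ for a constant $K_s$ and all $r,t>0$, so the integrals of $\varphi$ converge as well.

By (7), the function $C(y)=P_N(-y,0)$ is the distribution function of $\nu$. Hence (6) yields
$$\lim_{\varepsilon\downarrow0}M_\varepsilon C(\gamma(s))=\lim_{r\downarrow0}J_rC(\gamma(s))=(2\pi)^{-(n-1)/2}\,\theta(s)\ne0\qquad(s\in\Sigma). \tag{9}$$

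*Step 4: the tangent has distinct coordinates.* Put $e_N=0$, and suppose that $e_i=e_j$ for some $i\ne j$. Consider the box
$$B_\delta=\{z:\ |z_j-z_i|\le\delta,\ \ |z_k-z_i|\le1\text{ for }k\ne i,j\}.$$
It meets $\mathbb Re$ in a segment whose length $b>0$ does not depend on $\delta$, and its boundary meets that line in two points. Therefore $\nu_r(B_\delta)\to\theta(s)b$. But (8) gives $|\nu_r(B_\delta)|\le2K\delta$, which is a contradiction for small $\delta$.

Thus the velocity of the curve $u(s)=(-\gamma(s),0)$ has pairwise distinct coordinates at every $s\in\Sigma$.

*Step 5: the optimists cannot supply this mass.* Write $C_F(y)=p_N^+((-y,0);F)$. In case (a) and in case (b), Lemmas A.2 and A.3 show that, for $(\pi^++\tilde\pi^+)$-almost every $F$,
$$M_\varepsilon C_F(\gamma(s))\to0\quad\text{for almost every }s\in\Sigma.$$
The left side is measurable in $F$ and continuous in $(s,\varepsilon)$. By Fubini's theorem, there is a single $s\in\Sigma$ at which the convergence holds for almost every $F$.

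Since $|M_\varepsilon C_F|$ is at most a constant times $\operatorname{Lip}(F)$, Assumption 4.1 and dominated convergence give $M_\varepsilon C(\gamma(s))\to0$. This contradicts (9). Hence $\nu=0$ and $\alpha=\tilde\alpha$. ∎

### A.4 Proof of Corollary 4.3

Theorem 4.2 gives $\alpha=\tilde\alpha$. Suppose that $\alpha>0$, and restrict attention to any four actions. We proved that $\nu=0$, so (7) gives $p^+(\cdot\,;F)=p^+(\cdot\,;\tilde F)$ on these actions.

For $p$ in the relative interior of $\Delta_4$, set $u_i=-Q_i(1-p_i)$. Then $p^+(u;F)=p$, with threshold zero. Hence $p^+(u;\tilde F)=p$, with some threshold $\lambda$. For almost every $p$, each $\tilde Q_i$ is continuous at $1-p_i$, and then
$$\tilde Q_i(1-p_i)-Q_i(1-p_i)=\lambda\quad\text{for all }i.$$
Call the left side $c_i(p_i)$. For $i\ne j$ we obtain $c_i(a)=c_j(b)$ for almost all $a,b>0$ with $a+b<1$.

Applying this on the rectangles $(0,1-\delta)\times(0,\delta)$ shows that all the $c_i$ equal one constant almost everywhere. So the four marginals differ by a common shift. Overlapping sets of four actions have the same shift, because no distribution function equals a nontrivial translate of itself. ∎

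## B. Proofs of the results in Section 5

### B.1 Proof of Proposition 5.1

Let $a:[0,1]\to\Delta_3$ run once around the boundary of the simplex at constant speed, so that $|a_i'|\le3$. The shock $-a(U)$ generates sparsemax (Jain, Seth and Tomar, 2026, Proposition 2.2). We include a short verification.

Suppose first that $u\in\Delta_3$. On the edge $a_k=0$, write $(a_i,a_j)=(t,1-t)$. Action $i$ beats $k$ exactly when $t<u_i-u_k$. It then beats $j$ too, because $u_j-1+t<-2u_k\le u_k$. So $i$ wins on this edge with conditional probability $(u_i-u_k)_+$. Averaging over the three edges, $i$ wins with probability
$$\frac13\Big[\sum_{k\ne i}(u_i-u_k)_++1-\sum_{k\ne i}(u_k-u_i)_+\Big]=u_i.$$
A general $u$ can be shifted so that its positive part $u_+$ lies in $\Delta_3$, and then $\operatorname{sparsemax}(u)=u_+$. Passing from $u_+$ to $u$ lowers only the payoffs of actions that win with probability zero, so the choice probabilities are unchanged.

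With identical marginals, the pessimistic response is the exact best response. Thus $R_{\alpha,F}$ is generated by a shock that equals $-a(U)$ with probability $\alpha$ and zero otherwise. Define
$$\tilde Q_i(t)=\begin{cases}4t/\alpha-a_i(t/\alpha),&0<t\le\alpha,\\ 4t/\alpha,&\alpha<t<1.\end{cases}$$
Each $\tilde Q_i$ is bounded, has slope at least one, and can only jump upward at $\alpha$. It is therefore the quantile function of a $1$-Lipschitz distribution function $\tilde F_i$.

The common term $4t/\alpha$ does not affect choices, so $p^-(\cdot\,;\tilde F)=R_{\alpha,F}$ almost everywhere. For $\alpha=1$ the $\tilde Q_i$ are continuous, which gives the last claim. ∎

### B.2 Proof of Proposition 5.2

Let $A$ and $B$ be the quantile functions of two symmetric laws with smooth positive densities and survival functions $T_A$ and $T_B$. Suppose that $A-B$ is strictly increasing, and set $Q_1=(A+B)/2$ and $Q_2=(A-B)/2$. By (1) and symmetry,
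$$u_2-u_1=Q_1(1-p_1^+)-Q_2(p_1^+)=A(1-p_1^+),$$
so $p_1^+=T_A(u_2-u_1)$. By (2), $p_1^-=T_B(u_2-u_1)$.

Let $T(x)=1/(1+e^x)$ and $\psi(t)=t(1-t)$. It suffices to find such laws, with finite means, that satisfy
$$\alpha T_A+(1-\alpha)T_B=T,\qquad A'-B'\ge c/\psi\quad\text{for some }c>0. \tag{10}$$
The second condition makes $Q_1$ and $Q_2$ smooth bijections onto $\mathbb R$ with derivatives bounded away from zero. The marginals then have the stated regularity.

For $\alpha=0$, take $T_B=T$ and $A=2B$. For $\alpha>0$, put $\varepsilon=\alpha^2/2$ and
$$T_B(x)=T((1+\varepsilon)x),\qquad T_A=\frac{T-(1-\alpha)T_B}{\alpha}.$$
The logistic density is $f=\psi(T)$, and $f_B=(1+\varepsilon)\psi(T_B)\le(1+\varepsilon)f$. Since $(1-\alpha)(1+\varepsilon)<1$, the function $f_A=-T_A'$ is a positive symmetric density. It has exponential tails.

The identity
$$\psi(T)=\alpha\psi(T_A)+(1-\alpha)\psi(T_B)+\alpha(1-\alpha)(T_A-T_B)^2$$
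gives $f_A\le\psi(T_A)+(T_A-T_B)^2$. For $x\ge0$ we have $T\le T_A\le\frac12$, $x^2f(x)\le1$, and
$$0\le T_A-T_B=\frac{T-T_B}{\alpha}\le\frac{\varepsilon xf(x)}{\alpha}.$$
Hence $(T_A-T_B)^2\le\frac\varepsilon2\psi(T)\le\frac\varepsilon2\psi(T_A)$. By symmetry, $f_A\le(1+\frac\varepsilon2)\psi(T_A)$ on all of $\mathbb R$. Therefore
$$A'\ge\frac1{(1+\varepsilon/2)\psi},\qquad B'=\frac1{(1+\varepsilon)\psi},$$
which proves (10). ∎

## C. Proofs of the results in Section 6

### C.1 Proof of Theorem 6.1

Write $R=R_{\alpha,F}$. Clearly $\alpha\in I(\alpha,F)$. Let $(\beta_k,F^k)$ be a sequence as in the definition, with $\beta_k\to\beta$. After passing to a subsequence, its responses converge to $R$ almost everywhere.

By (1) and (2), $R_i(u)\to1$ as $u_i-\max_{j\ne i}u_j\to\infty$. Hence, for every $i$ and $\varepsilon>0$, there is a vector $u$ such that
$$\big(R_{\beta_k,F^k}\big)_i(u)>1-\varepsilon\quad\text{for all large }k. \tag{11}$$

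*If $\beta>0$, then $\beta=\alpha$.* Fix $\delta\in(0,\frac12)$ and take $\varepsilon=\beta\delta/2$ in (11). Then $p_i^+(u;F^k)>1-\delta$ for large $k$. A threshold $\lambda$ at $u$ satisfies $Q_i^k(\delta)\ge\lambda-u_i$ and $Q_j^k(1-\delta)\le\lambda-u_j$ for $j\ne i$. Doing this for each $i$ gives a constant $K_\delta$ with
$$Q_j^k(1-\delta)-Q_i^k(\delta)\le K_\delta\qquad(i\ne j,\ k\text{ large}).$$
In particular, the medians differ by at most $K_\delta$. Shift each profile so that its first marginal has median zero, which does not change its response. All the $\delta$- and $(1-\delta)$-quantiles then lie in $[-2K_\delta,2K_\delta]$ for large $k$. So the marginals are tight.

Along a subsequence, the profiles converge uniformly to an $L$-Lipschitz profile $\tilde F$. The optimistic responses converge by Lemma A.1(c). The quantile functions converge almost everywhere, so the pessimistic responses converge at every $u$ where the limiting law has no ties. Thus $(\beta,\tilde F)$ is equivalent to $(\alpha,F)$, and Theorem 4.2 gives $\beta=\alpha$.

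*If $\beta=0$, then $R$ is a random utility response.* In this case $p^-(\cdot\,;F^k)\to R$ almost everywhere. Let $\mu_k$ be the law of $(Q_j^k(U)-Q_N^k(U))_{j\in[N]}$. By (11), for large $k$,
$$\mu_k\big(\xi_j-\xi_i\le u_i-u_j\text{ for all }j\big)>1-2\varepsilon.$$
Such a bound holds for each $i$ and each $\varepsilon$, so the $\mu_k$ are tight. If $\mu$ is a weak limit point, then $q^{\mu_k}(u)\to q^\mu(u)$ along a subsequence at every $u$ where $\mu$ has no ties. Hence $R=q^\mu$ almost everywhere.

*If $R=q^\mu$, then $0\in I(\alpha,F)$.* There are Lipschitz curves $c^k:[0,1]\to\mathbb R^N$ such that $c^k(U)$ converges in law to $\mu$. To construct them, approximate $\mu$ by a finitely supported law, and let the curve rest at the atoms and spend total time at most $1/k$ moving between them. Set
$$Q_i^k(t)=c_i^k(t)+\big(\operatorname{Lip}(c^k)+1/L\big)t.$$
These functions have slope at least $1/L$, so they define profiles with $\operatorname{Lip}(F^k)\le L$. The added term is common to all actions. Therefore $R_{0,F^k}\to q^\mu$ almost everywhere, and $D(R_{0,F^k},R)\to0$ by dominated convergence. ∎
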